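# Which Inliers Does a Filter Delete? Stability with Pointwise Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from a distribution with finite covariance becomes stable once a small fraction of its points is deleted, and this fact underlies outlier-robust mean estimation with subgaussian rates. Existing results bound only the number of deleted points, so they allow a small subpopulation to be erased. We give a polynomial-time filter that protects each inlier individually. On clean data, it deletes a point located at $x$ with probability at most $(\|x-\mu\|/R)^{2m}$, up to a term exponentially small in the sample size. Here $m\ge1$ is any constant, and $R$ is within a constant factor of the radius at which stability forces deletion. In the strong contamination model, each outlier causes only $O(1)$ further deletions. The retained set is stable, and its mean attains the optimal subgaussian rate. The main step is a dimension-free delocalization theorem for the maximizer of a random log-determinant program, proved under second moments alone.

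## 1 Introduction

### 1.1 Background and Motivation

Suppose that we receive $n$ samples from an unknown distribution on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma\neq0$, and that some of them have been tampered with. We work in the following standard model.

**Definition 1.1** (Strong Contamination Model). A clean sample $S=(x_1,\dots,x_n)$ is drawn i.i.d. After seeing all of it, an adversary overwrites $b$ of the points with arbitrary vectors. The algorithm receives the result $T=(x_1',\dots,x_n')$. We call $T$ *$\epsilon$-corrupted* if $b\le\epsilon n$. The untouched points are *inliers*, and the others are *outliers*.

The best possible error for estimating $\mu$ with failure probability $\tau$ has order
$$\sqrt{\operatorname{tr}(\Sigma)/n}+\sqrt{\|\Sigma\|\epsilon}+\sqrt{\|\Sigma\|\log(1/\tau)/n}, \tag{1}$$
see [LM21]. A common way to approach this rate is to *filter*: delete points until the empirical covariance is small, and average the rest [DKK+16, DKK+17].

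Diakonikolas, Kane and Pensia [DKP20] explained why filtering works for heavy-tailed data. They proved that the clean sample satisfies a *stability* condition after $O(\epsilon n+\log(1/\tau))$ of its points are removed. Their bound matches (1) up to a logarithmic factor, which Oliveira, Rico and Thompson [ORT26] recently removed.

A filter must therefore sometimes delete inliers, even when there are no outliers. The results above say how many, but not which ones. The distinction matters whenever the cleaned data are used again, since the deleted points could make up an entire subpopulation.

For example, let $\gamma=0.1$ and $\eta=1/(\gamma^2(d-1))<\epsilon/2$. Mix a majority that is uniform on $\{\pm\gamma\}^{d-1}\times\{0\}$ with a minority of mass $\eta$ that is uniform on $\{\pm\eta^{-1/2}e_d\}$. All points have the same norm. Now discard an $\epsilon$-fraction of the weight so as to minimize the spectral norm of the second moment matrix. As $n\to\infty$, the optimal value is at most $\gamma^2+o(1)$. The minority therefore keeps at most a $0.01+o(1)$ fraction of its weight.

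One could try to protect such points by deleting only points of large norm. This cannot give stability at the rate (1), because short points also form accidental clusters that must be thinned (Proposition 1.6). An adversary who sees the sample can, in addition, place outliers so as to direct the filter toward chosen inliers. We are led to the following question.

> *Can a filter attain the optimal rate while giving every individual inlier a small probability of deletion, and while limiting the damage done by each outlier?*

### 1.2 Our Contributions

We answer this question affirmatively.

- We give a filter with a pointwise bound on the deletion probability, $O(1)$ additional deletions per outlier, and a stable output (Theorem 1.3). This bounds the loss suffered by every subpopulation (Proposition 1.4).
- We show that the matrix used to score points is unlikely to be large in any fixed direction (Theorem 1.5).
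- We show that both tradeoffs in Theorem 1.3 are close to the best possible (Proposition 1.6).

**Basic Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The mean of a finite multiset $K$ is $\mu_K$, and $\overline\Sigma_K=|K|^{-1}\sum_{x\in K}(x-\mu)(x-\mu)^T$. We identify subsets of a dataset with their index sets. All implied constants are absolute.

**Stability Condition.** We use the same condition as [DKP20].

**Definition 1.2.** A multiset $K$ is *$(\epsilon,\delta)$-stable* with respect to $\mu$ and $\sigma^2$ if each $K'\subseteq K$ of size at least $(1-\epsilon)|K|$ satisfies $\|\mu_{K'}-\mu\|\le\sigma\delta$ and $\|\overline\Sigma_{K'}-\sigma^2I\|\le\sigma^2\delta^2/\epsilon$.

**Our Results.** The filter is described in Section 2. It is randomized and runs in polynomial time. Besides the data, it takes an exponent $m\geq 1$ and a radius $R$.

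**Theorem 1.3.** *Let $c>0$ be a sufficiently small constant, let $0<\tau<1$, and suppose that*
$$\epsilon':=\epsilon+\frac{\log(6/\tau)}{n}\le c,\qquad R^2\ge\frac{n\|\Sigma\|}{m}+\frac{\operatorname{tr}(\Sigma)}{\epsilon'}. \tag{2}$$
*There is a set $D\subseteq[n]$, determined by the clean sample and the coins of the filter, with the following properties.*

1. *For every $i$ and every $x\in\mathbb R^d$,*
$$\mathbb P(i\in D\mid x_i=x)\le\pi(x):=\big(\|x-\mu\|/R\big)^{2m}+9e^{-cn}.$$
2. *For every $b\ge0$ and every $T$ that differs from $S$ in $b$ points, the filter run on $T$ deletes at most $O(b)$ points outside $D$.*
3. *With probability at least $1-\tau$, for every $\epsilon$-corrupted $T$, the retained set $K$ has size $(1-O(\epsilon'))n$ and is $(2\epsilon',\delta)$-stable with respect to $\mu$ and $\|\Sigma\|$, where $\sqrt{\|\Sigma\|}\,\delta=O(R\sqrt{m\epsilon'/n})$.*

For the smallest $R$ allowed by (2), the third part gives
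$$\|\mu_K-\mu\|=O\Big(\sqrt{m\operatorname{tr}(\Sigma)/n}+\sqrt{\|\Sigma\|\epsilon}+\sqrt{\|\Sigma\|\log(1/\tau)/n}\Big).$$
This is the optimal rate (1) for every constant $m$. No set satisfying the third part can contain a point farther than $O(\sqrt m R)$ from $\mu$. Thus, for constant $m$, the first part is informative up to a constant fraction of the radius at which deletion is forced.

As an illustration, let $\Sigma=I$ and $n=d/\epsilon'$. On clean data, every point at the typical distance $\sqrt d$ from $\mu$ is deleted with probability at most $(\epsilon')^m+9e^{-cn}$, however rare its subpopulation is.

The second part involves the actual number of outliers, which the filter does not know. It leads to the following guarantee.

**Proposition 1.4.** *In the setting of Theorem 1.3, fix a measurable $G\subseteq\mathbb R^d$ and let $k_G=n\,\mathbb E[\pi(x_1)\mathbb I(x_1\in G)]$. Against any adversary with at most $b$ outliers, the number of deleted inliers in $G$ has expectation at most $k_G+O(b)$. For every $u\geq1$, it is $O(k_G+b+u^2)$ with probability at least $1-e^{-u}$.*

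The filter scores points using the maximizer $M\succ0$ of the concave function
$$\Phi(M)=\frac1n\sum_{i<j}\xi_i^2\xi_j^2\log\big(1+(x_i-x_j)^TM(x_i-x_j)\big)+\beta\log\det M-t\operatorname{tr}(M), \tag{3}$$
where the $\xi_i\in[0,1]$ are random. Without data, the maximizer is $(\beta/t)I$. With data, it grows in the directions where the sample needs thinning. Our main technical result says that these directions avoid any fixed vector.

**Theorem 1.5** (Delocalization). *Let $M$ maximize (3) for $N\le n$ i.i.d. points with covariance $\Sigma$ and independent uniform $\xi_1,\dots,\xi_N\in[0,1]$. Let $m\ge1$, $\beta=12m$ and $t\ge72n\|\Sigma\|$. Then every unit vector $z$ satisfies*
$$\mathbb E\|Mz\|^2\le(2\beta/t)^2,\qquad \mathbb E(z^TMz)^m\le(3\beta/t)^m.$$

The theorem places no restriction on the dimension or on the norms of the points. Our last result gives the lower bounds.

**Proposition 1.6.** *Let $\Lambda\ge1$ be an integer.*

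*(a) Fix $\epsilon\in(0,1/3)$, and let $n\to\infty$ with $d=\lceil3\epsilon n\rceil$. There is a distribution with $\mu=0$, $\Sigma=I$ and $\|x\|^2\le d/(3\epsilon)$ for which the following holds. Any rule that, on clean data, returns a subset with $\overline\Sigma_K\preceq\Lambda I$ with probability at least $1/2$ has, for some $i$ and some $x$ in the support,*
$$\mathbb P(i\notin K\mid x_i=x)\ge\frac{1-o(1)}{2e(\Lambda+1)!}.$$

*(b) Let $n\ge2d$ and $b=\lceil4\Lambda n/d\rceil\le n$. There are a distribution with $\mu=0$, $\Sigma=I$ and $\|x\|^2=d$, a set $G$, and an adversary with at most $b$ outliers for which the following holds. Any rule that treats its input points symmetrically, and returns a subset with $\overline\Sigma_K\preceq\Lambda I$ with probability at least $0.9$, deletes in expectation at least $0.4\,n\,\mathbb P(G)=\Omega(b/\Lambda)$ inliers in $G$.*

In the example of part (a), Theorem 1.3 gives deletion probability at most $3^{-m}+o(1)$ with $\delta^2=O(m\epsilon)$. By part (a), this probability requires $\delta^2=\Omega(m\epsilon/\log m)$ for large $m$. Hence the factor $\sqrt m$ in $\delta$ is optimal up to $\sqrt{\log m}$. Part (b) shows that the term $O(b)$ is necessary when $n\geq md/\epsilon$, where stability gives $\Lambda=O(1)$.

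Some knowledge of the scale, which we supply through $R$, is also necessary. A large sample from the mixture of Section 1.1 is, with high probability, an $\epsilon$-corrupted sample from the majority alone. The covariance of the majority has norm $\gamma^2$. An output that is $(\epsilon,O(\sqrt\epsilon))$-stable at that scale retains only an $O(\gamma^2)$ fraction of the minority, and $\gamma$ can be made arbitrarily small.

### 1.3 Related Work

Efficient robust mean estimation in high dimensions began with [DKK+16, LRV16]. The connection between stability and subgaussian rates is due to [DKP20, HLZ20]. The sharpest stability theorem we know is that of [ORT26], which also covers higher moments and does not require the scale. In particular, the rate in the third part of Theorem 1.3 is already known. Our contribution is to obtain it together with the first two parts. The works above control the total weight removed, and we know of no pointwise guarantee for their algorithms.

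Retaining each element of a random set with a prescribed conditional probability is the goal of contention resolution schemes [CVZ14]. The closest spectral precedent is the online form [CMP16] of the barrier method [BSS12], which bounds the expected score of each row through a martingale argument. Such arguments need each step to bring fresh randomness, and this fails against an adversary who sees the whole sample. Fairness of outlier detection toward labeled groups is studied, for example, in [SSA21]. Our filter uses no group labels.

Several of our ingredients come from other settings.

- Pairwise differences are a classical way to avoid centering [Düm98].
- Outlier scores with low sensitivity appear in private estimation [KMV22, BHS23], as does the common-neighbor argument of Lemma 4.3 [TCK+22].
- Leave-one-out analysis of random convex programs appears in [EBB+13].
- Lemma A.2 is in the spirit of [BL97].
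- Lemma A.3 combines the truncation arguments of [LM21, DKP20] with Gaussian rounding as in [DL19].

### 1.4 Organization

Section 2 defines the filter and proves its deterministic properties. Section 3 proves Theorem 1.5. Section 4 deduces Theorem 1.3 and Proposition 1.4, and Section 5 proves the lower bounds. The concentration tools are collected in Appendix A.

## 2 Filtering with a Concave Program

**Problem Setting.** In this section, the points $x_1,\dots,x_N$ with $N\le n$ and the vector $\xi\in[0,1]^N$ are arbitrary. The function $\Phi$ is strictly concave, and it tends to $-\infty$ at infinity and at the boundary of the positive definite cone. It therefore has a unique maximizer $M$. Since the Hessian is negative definite, $M$ is smooth in the points and in $\xi$. Setting $\xi_i=0$ has the same effect as removing $x_i$.

For a pair $\alpha=\{i,j\}$ with $i<j$, put
$$x_\alpha=x_i-x_j,\qquad a_\alpha=\xi_i\xi_j/\sqrt n,\qquad s_\alpha=s_{ij}=s_{ji}=x_\alpha^TMx_\alpha .$$
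Let $s_{ii}=0$ and $\phi(s)=s/(1+s)$. The optimality condition is
$$A+\beta M^{-1}=tI,\qquad\text{where } A=\sum_\alpha a_\alpha^2\,\frac{x_\alpha x_\alpha^T}{1+s_\alpha}. \tag{4}$$
It implies $A\preceq tI$ and $\Gamma:=M-(\beta/t)I\succeq0$. Multiplying (4) by $M$ and taking traces gives
$$t\operatorname{tr}(\Gamma)=\sum_\alpha a_\alpha^2\phi(s_\alpha). \tag{5}$$
In particular, $\beta I\preceq tM\preceq(\beta+n)I$. We define the *score* of point $i$ as
$$p_i=\frac1n\sum_j\xi_j^2\,\phi(s_{ij}).$$

### 2.1 The Filter

Set $\beta=12m$ and $t=C_0mR^2$, where $C_0$ is a sufficiently large constant.

1. Draw independent uniform $u_1,\dots,u_n\in[0,1)$.
2. Perform three runs, indexed by $\ell=0,1,2$. In run $\ell$, let $\xi_i$ be the fractional part of $u_i+\ell/3$, maximize (3) on the input, and compute the scores. Call $i$ *tested* in this run if $\xi_i\ge1/3$.
3. Delete every point whose score exceeds $1/16$ in a run where it is tested.

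Within each run, the $\xi_i$ are independent and uniform. Each point is tested in exactly two runs, so any two points are tested together in some run. The coins are i.i.d. and independent of the input, so the order of the input is irrelevant.

The analysis uses only two facts about step 3. Retained points have score at most $1/16$ whenever tested, and deleted points have score above $1/20$ in some run where they are tested. It is therefore enough to compute the scores to a small constant accuracy.

This takes polynomial time. Since $\Phi-\beta\log\det$ is concave and $\nabla\Phi(M)=0$, every $\widehat M\succ0$ satisfies
$$\Phi(M)-\Phi(\widehat M)\ge\beta\sum_j(\lambda_j-1-\log\lambda_j),$$
where the $\lambda_j$ are the eigenvalues of $M^{-1}\widehat M$. A small constant additive error in $\Phi$ thus gives a small multiplicative error in every $s_{ij}$. The ellipsoid method on $\{\beta I\preceq tM\preceq(\beta+n)I\}$ achieves this accuracy.

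### 2.2 Controlling the Effect of Outliers

**Lemma 2.1.** *Let two datasets of size $n$ differ in $b$ points, and let $p,p'$ be their scores for the same $\xi$. Then $\sum_i\xi_i^2(p_i-p_i')^2\le6b$.*

*Proof.* We use primes for the second dataset. Since $\operatorname{tr}(M^{-1}M'+M'^{-1}M-2I)\ge0$, subtracting the two copies of (4) gives
$$\operatorname{tr}\big((A-A')(M'-M)\big)\le0 .$$
We expand the left side over pairs. The function $\phi$ is increasing and $1$-Lipschitz, so a pair of unchanged points contributes
$$a_\alpha^2(s_\alpha'-s_\alpha)(\phi(s_\alpha')-\phi(s_\alpha))\ge a_\alpha^2(\phi(s_\alpha')-\phi(s_\alpha))^2 .$$
Any other pair contributes
$$a_\alpha^2\left(\frac{x_\alpha^T(M'-M)x_\alpha}{1+s_\alpha}+\frac{x_\alpha'^T(M-M')x_\alpha'}{1+s_\alpha'}\right)\ge-2a_\alpha^2 .$$
The weights $a_\alpha^2$ of pairs of the second kind sum to at most $b$. As $0\le\phi\le1$, it follows that
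$$\sum_\alpha a_\alpha^2(\phi(s_\alpha')-\phi(s_\alpha))^2\le2b+b.$$
By Cauchy–Schwarz, $\xi_i^2(p_i-p_i')^2\le\sum_{\alpha\ni i}a_\alpha^2(\phi(s_\alpha')-\phi(s_\alpha))^2$. Summing over $i$ counts each pair twice. ∎

### 2.3 Controlling the Derivatives

Write $\partial_i=\partial/\partial\xi_i$, and define
$$y_\alpha=\frac{M^{1/2}x_\alpha}{\sqrt{1+s_\alpha}},\qquad\Delta_i=M^{-1/2}(\partial_iM)M^{-1/2},\qquad J_{\alpha i}=\partial_ia_\alpha .$$
Then $\|y_\alpha\|\le1$. Also $\|J\|^2\le2$, because $\|Jw\|^2=\frac1n\sum_{i<j}(\xi_jw_i+\xi_iw_j)^2\le2\|w\|^2$.

**Lemma 2.2.** *For every $v\in\mathbb R^d$, the following hold.*

*(a) $\|\Delta_i\|\le2/\beta$ for each $i$.*

*(b) $\sum_i(v^T\Delta_iv)^2\le(2/\beta)\|v\|^4$.*

*(c) $\sum_i\|\Delta_iv\|^2\le(8/\beta^2)\sum_\alpha a_\alpha^2\langle y_\alpha,v\rangle^2$.*

*(d) The matrix $(a_\alpha y_\alpha^T\Delta_iy_\alpha)_{\alpha,i}$ has spectral norm at most $\sqrt8$.*

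*Proof.* Let $\mathcal Y$ map a vector $w$ indexed by pairs to the symmetric matrix $\sum_\alpha w_\alpha a_\alpha y_\alpha y_\alpha^T$. Its adjoint for the Frobenius inner product is $(\mathcal Y^*\Delta)_\alpha=a_\alpha y_\alpha^T\Delta y_\alpha$. Differentiating (4) and multiplying on both sides by $M^{1/2}$ gives
$$\beta\Delta_i+\sum_\alpha a_\alpha^2(y_\alpha^T\Delta_iy_\alpha)\,y_\alpha y_\alpha^T=2\sum_\alpha J_{\alpha i}a_\alpha y_\alpha y_\alpha^T .$$
Equivalently,
$$\Delta_i=2(\beta+\mathcal Y\mathcal Y^*)^{-1}\mathcal YJe_i=\mathcal YBe_i,\qquad B:=2(\beta+\mathcal Y^*\mathcal Y)^{-1}J .$$

For (a), note that $\|\mathcal YJe_i\|_F\le\sum_{j\ne i}\xi_i\xi_j^2/n\le1$.

For (b), the vector $(v^T\Delta_iv)_i$ equals $2J^T\mathcal Y^*(\beta+\mathcal Y\mathcal Y^*)^{-1}(vv^T)$, and
$$\|\mathcal Y^*(\beta+\mathcal Y\mathcal Y^*)^{-1}\|\le\sup_{s\geq0} \frac{s}{\beta+s^2}=\frac1{2\sqrt\beta}.$$

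For (c), let $Z$ be the matrix with columns $a_\alpha\langle y_\alpha,v\rangle y_\alpha$. The columns of $ZB$ are the vectors $\Delta_iv$. Now use $\|ZB\|_F^2\le\|B\|^2\|Z\|_F^2$, together with $\|B\|^2\le8/\beta^2$ and $\|y_\alpha\|\le1$.

For (d), the matrix in question is $\mathcal Y^*\mathcal YB$, whose norm is at most $2\|J\|$. ∎

By part (a), moving one coordinate $\xi_i$ within $[0,1]$ changes every quadratic form $x^TMx$ by a factor of at most $e^{2/\beta}$. For $\beta\ge12$, this factor is at most $3/2$. We write $M^{(i)}$ for the maximizer at $\xi_i=0$. It does not depend on $x_i$.

## 3 Delocalization for Finite Covariance Distributions

We now work in the setting of Theorem 1.5 and fix a unit vector $z$. Put
$$v=M^{1/2}z,\qquad g(x)=\frac{\langle x,Mz\rangle^2}{1+x^TMx},\qquad Q=\sum_\alpha a_\alpha^2\,g(x_\alpha)=\sum_\alpha a_\alpha^2\langle y_\alpha,v\rangle^2 .$$
Evaluating (4) as a quadratic form at $Mz$ gives
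$$t\|Mz\|^2=\beta\,z^TMz+Q. \tag{6}$$

If $M$ were independent of each $x_\alpha$, we would have $\mathbb EQ\le n\|\Sigma\|\,\mathbb E\|Mz\|^2$, and (6) would bound $\mathbb E\|Mz\|^2$. The difficulty is that $M$ responds to each point, and these $N$ responses must be bounded jointly.

This is the purpose of the random $\xi_i$. We remove a point by sliding $\xi_i$ to zero. Since $\xi_i$ is uniform, integrating along this path is the same as taking an expectation. All $N$ responses are then derivatives at the same random configuration, where Lemma 2.2(c) bounds their total by a small multiple of $Q$.

### 3.1 Controlling the Second Moment

Let $\mathbb E_i$ denote integration over $\xi_i$ alone, and let $g^{(i)}$ be $g$ with $M^{(i)}$ in place of $M$.

**Lemma 3.1.** *For every $x\in\mathbb R^d$ and every $i$, we have $g(x)\le3g^{(i)}(x)+3\,\mathbb E_i\|\Delta_iv\|^2$.*

*Proof.* We have $|\partial_i\langle x,Mz\rangle|=|\langle M^{1/2}x,\Delta_iv\rangle|\le\sqrt{x^TMx}\,\|\Delta_iv\|$. Integrate from $0$ to $\xi_i$. The form $x^TMx$ varies by a factor of at most $3/2$ along the way, so Cauchy–Schwarz gives
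$$\big(\langle x,Mz\rangle-\langle x,M^{(i)}z\rangle\big)^2\le\tfrac32\,(x^TMx)\,\mathbb E_i\|\Delta_iv\|^2 .$$
Hence $\langle x,Mz\rangle^2\le2\langle x,M^{(i)}z\rangle^2+3(x^TMx)\,\mathbb E_i\|\Delta_iv\|^2$. Divide by $1+x^TMx$, which is at least $\frac23(1+x^TM^{(i)}x)$. ∎

**Lemma 3.2.** *We have $\mathbb E\|Mz\|^2\le\lambda^2$, where $\lambda=2\beta/t$.*

*Proof.* Keep $n$, $\beta$ and $t$ fixed, and induct on $N$. Let $L_N=\mathbb E\|Mz\|^2$ and $Q_N=\mathbb EQ$ for the program with $N$ points. Both are finite, because $M$ is bounded and (6) gives $Q_N\le tL_N$. If $N\le1$, then $M=(\beta/t)I$ and the claim holds.

Let $N\ge2$. Lemma 2.2(c) and symmetry give $\mathbb E\|\Delta_iv\|^2\le8Q_N/(\beta^2N)$ for each $i$. Apply Lemma 3.1 twice with $x=x_1-x_2$. First remove point $1$, and then remove point $2$ from the program on the remaining $N-1$ points. Writing $M^{(1,2)}$ for the resulting maximizer, we obtain
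$$\mathbb E\,g(x_1-x_2)\le9\,\mathbb E\langle x_1-x_2,M^{(1,2)}z\rangle^2+\frac{24\,Q_N}{\beta^2N}+\frac{72\,Q_{N-1}}{\beta^2(N-1)} .$$
The matrix $M^{(1,2)}$ is independent of $x_1$ and $x_2$, so the first term is at most $18\|\Sigma\|L_{N-2}$. Also $Q_N\le\frac{N(N-1)}{2n}\mathbb E\,g(x_1-x_2)$. Since $N\le n$ and $\beta\ge12$, it follows that
$$Q_N\le9n\|\Sigma\|L_{N-2}+\tfrac1{12}Q_N+\tfrac14Q_{N-1}.$$
By induction, $L_{N-2}\le\lambda^2$ and $Q_{N-1}\le t\lambda^2$. Using $9n\|\Sigma\|\le t/8$, we get
$$Q_N\le\tfrac{12}{11}\cdot\tfrac38\,t\lambda^2\le t\lambda^2/2 .$$
Finally, take expectations in (6). As $\beta=t\lambda/2$ and $\mathbb E\,z^TMz\le\sqrt{L_N}$, this gives
$$L_N\le\tfrac12\lambda\sqrt{L_N}+\tfrac12\lambda^2 .$$
Therefore $\sqrt{L_N}\le\lambda$. ∎

### 3.2 Proof of Theorem 1.5

The first bound is Lemma 3.2. For the second, let $f=\log(z^TMz)$. This function is bounded, and it does not depend on $x_i$ when $\xi_i=0$. Its derivatives are $\partial_if=v^T\Delta_iv/\|v\|^2$. Parts (a) and (b) of Lemma 2.2 give
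$$|\partial_if|\le2/\beta,\qquad\sum_i(\partial_if)^2\le2/\beta .$$
Jensen's inequality and Lemma 3.2 give $\mathbb Ef\le\log(2\beta/t)$. Applying Lemma A.2 with $\theta=m=\beta/12$, we conclude that
$$\mathbb E(z^TMz)^m\le e^{m\mathbb Ef+4m^2/\beta}\le(2e^{1/3}\beta/t)^m\le(3\beta/t)^m. \qquad\blacksquare$$

## 4 Robust Mean Estimation with Pointwise Guarantees

Throughout this section, we assume (2) and write $z_i=x_i-\mu$. For every $k\ge\epsilon'n$, our choice of $t$ ensures that
$$t\ge C_0\big(n\|\Sigma\|+mn\operatorname{tr}(\Sigma)/k\big)\ge C_0t_k,\qquad t_k:=n\|\Sigma\|+n\operatorname{tr}(\Sigma)/k. \tag{7}$$
In particular, Theorem 1.5 applies.

To define $D$, perform the three runs on the clean sample $S$, with the same coins as on $T$. Let $D$ consist of the points whose score exceeds $1/32$ in a run where they are tested.

For a run on clean data, put $r_i=\min(1,z_i^TMz_i)$. Since $s_{ij}\le2z_i^TMz_i+2z_j^TMz_j$ and $\phi(s)\le\min(1,s)$, we have
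$$\phi(s_{ij})\le2r_i+2r_j. \tag{8}$$

### 4.1 Controlling the Deletions

We first bound the sum of the $r_i$, and then the score of a single point.

**Lemma 4.1.** *Consider $N\le n$ clean points, and let $k\ge\epsilon'n$. With probability at least $1-3e^{-k}$, the conclusions of Lemma A.3 hold and $\sum_ir_i=O(k)$ for all $\xi$. The implied constant does not depend on $C_0$.*

*Proof.* The variables $\min(1,\beta\|z_i\|^2/t)$ are independent and lie in $[0,1]$. By (7), their sum has mean at most $k$. A Chernoff bound shows that the sum is at most $3k$ with probability at least $1-e^{-k}$. Assume this event and the event of Lemma A.3.

Since $M=(\beta/t)I+\Gamma$, Lemma A.3(c) gives
$$\sum_ir_i\le3k+O\big(k+t_k\operatorname{tr}(\Gamma)\big).$$
By (5) and (8), $t\operatorname{tr}(\Gamma)\le2\sum_ir_i$. As $t_k\le t/C_0$, the last term can be absorbed into the left side when $C_0$ is large. ∎

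**Lemma 4.2.** *In each run on the clean sample, $\mathbb P(p_i>1/64\mid x_i=x)\le\pi(x)/3$.*

*Proof.* By (8) and $M\preceq\frac32M^{(i)}$,
$$p_i\le3(x-\mu)^TM^{(i)}(x-\mu)+\frac3n\sum_{j\ne i}\min(1,z_j^TM^{(i)}z_j).$$
The matrix $M^{(i)}$ is the maximizer for the other $n-1$ points, whose law is unaffected by the conditioning. By Theorem 1.5 and Markov's inequality, the first term exceeds $1/128$ with probability at most
$$\big(1152\,\beta\|x-\mu\|^2/t\big)^m\le\tfrac13\big(\|x-\mu\|/R\big)^{2m},$$
provided $C_0$ is large. By Lemma 4.1 with $k=cn$, the second term is $O(c)$ with probability at least $1-3e^{-cn}$. For small $c$, this is at most $1/128$. ∎

### 4.2 Controlling the Variance

**Lemma 4.3.** *Suppose that $\frac1n\sum_j\xi_j^2\ge1/4$ in all three runs. For any input $T$, if the retained set has size $|K|\ge n/2$, then*
$$\sum_{i\in K}(x_i'-\mu_K)(x_i'-\mu_K)^T\preceq O(t)\,I .$$

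*Proof.* Take a pair $\alpha=\{i,i'\}\subseteq K$ and a run in which both points are tested. Then
$$\frac1n\sum_j\xi_j^2\big(\phi(s_{ij})+\phi(s_{i'j})\big)\le\frac18 .$$
Some $j$ therefore has $\phi(s_{ij})+\phi(s_{i'j})\le1/2$, so that $s_{ij},s_{i'j}\le1$. The triangle inequality gives $s_\alpha\le4$, and hence $a_\alpha^2/(1+s_\alpha)\ge1/(405n)$ in this run.

Adding the inequalities $A\preceq tI$ from the three runs yields $\sum_{\alpha\subseteq K}x'_\alpha x_\alpha'^T\preceq1215\,nt\,I$. The left side is $|K|$ times the matrix in the statement. ∎

### 4.3 Proof of Theorem 1.3

**Part 1.** Apply Lemma 4.2 and take a union bound over the three runs.

**Part 2.** Suppose that $i\notin D$ is deleted from $T$. In some run, we have $\xi_i\ge1/3$, the score of $i$ on $T$ exceeds $1/20$, and its score on $S$ is at most $1/32$. It thus contributes at least an absolute constant to the sum in Lemma 2.1. There are $O(b)$ such points in each run.

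**Part 3.** Let $k=\epsilon'n$. Assume the event of Lemma 4.1 and the condition on $\xi$ in Lemma 4.3. By Hoeffding's inequality, both hold except with probability $3e^{-k}+3e^{-n/72}\le\tau$. Neither depends on $T$.

*Size.* By (8), each clean run has $\sum_ip_i\le4\sum_ir_i=O(k)$. Hence $|D|=O(k)$. Part 2 and $b\le k$ now give $|K|\ge n-O(k)\ge n/2$, so Lemma 4.3 applies.

*Mean.* Fix a unit vector $w$, and let $L=\sqrt{t_k/k}$. Let $H$ be the set of retained inliers with $|\langle z_i,w\rangle|\le L$. By Lemma A.3(b), only $O(k)$ clean points violate this inequality. Thus $|[n]\setminus H|=O(k)$, and Lemma A.3(a) gives
$$\Big|\sum_{i\in H}\langle x_i-\mu,w\rangle\Big|=O(\sqrt{kt_k}+kL)=O(\sqrt{kt}).$$
On the other hand, Cauchy–Schwarz and Lemma 4.3 give
$$\Big|\sum_{i\in H}\langle x_i-\mu_K,w\rangle\Big|=\Big|\sum_{i\in K\setminus H}\langle x_i'-\mu_K,w\rangle\Big|=O(\sqrt{kt}).$$
Subtracting, and using $|H|\ge n/2$, we find that $\|\mu_K-\mu\|=O(\sqrt{kt}/n)$.

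*Stability.* Let $K'\subseteq K$ have size at least $(1-2\epsilon')|K|$. The same use of Cauchy–Schwarz shows that $\|\mu_{K'}-\mu_K\|=O(\sqrt{kt}/n)$. Lemma 4.3 and the bound on $\mu_K$ give $\|\overline\Sigma_{K'}\|=O(t/n)$. Also $\|\Sigma\|\le t/n$. Both conditions of Definition 1.2 therefore hold with
$$\|\Sigma\|\,\delta^2=O(\epsilon't/n)=O(m\epsilon'R^2/n). \qquad\blacksquare$$

### 4.4 Proof of Proposition 1.4

Let $D_G=\{i\in D:x_i\in G\}$. By part 2 of Theorem 1.3, at most $|D_G|+O(b)$ inliers in $G$ are deleted. Part 1 gives $\mathbb E|D_G|\le k_G$, which proves the first claim.

For the tail bound, fix a run on the clean sample and set
$$f=\Big(\sum_i\mathbb I(x_i\in G)\,\xi_i^2\,(p_i-\tfrac1{64})_+^2\Big)^{1/2}.$$
This function does not depend on $x_i$ when $\xi_i=0$. By Lemma 4.2, $\mathbb Ef\le\sqrt{k_G}$.

We check that $f$ is $7$-Lipschitz in $\xi$. For a unit vector $w\in\mathbb R^n$, let $\Delta_w=\sum_jw_j\Delta_j$. Then
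$$\xi_i\,\partial_wp_i=\frac{2\xi_i}{n}\sum_j\xi_jw_j\phi(s_{ij})+\sum_{\alpha\ni i}J_{\alpha i}\,\frac{a_\alpha y_\alpha^T\Delta_wy_\alpha}{1+s_\alpha}.$$
As a vector indexed by $i$, the first term has norm at most $2$. By Lemma 2.2(d), the second has norm at most $\sqrt2\cdot\sqrt8=4$. Differentiating the factor $\xi_i$ in $\xi_i(p_i-\frac1{64})_+$ contributes at most $1$ more. This proves the Lipschitz bound.

Lemma A.2 with $\theta=1/7$ now gives $\mathbb Ee^{(f-\mathbb Ef)/7}\le e^2$. With probability at least $1-e^{-u}$, all three runs therefore have $f\le\sqrt{k_G}+O(u)$. Each member of $D_G$ contributes at least $192^{-2}$ to $f^2$ in some run. Hence $|D_G|=O(k_G+u^2)$. ∎

## 5 Lower Bounds

*Proof of Proposition 1.6(a).* Give each of the points $\pm\sqrt n\,e_j$ probability $1/(2n)$, and put the remaining mass at $0$. This distribution has mean $0$ and covariance $I$. A subset with $\overline\Sigma_K\preceq\Lambda I$ contains at most $\Lambda$ nonzero points on each axis.

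The number of nonzero sample points on a given axis converges in law to a Poisson variable with mean $1$. By the bounded differences inequality, with probability $1-o(1)$ there are $(1+o(1))\,d/(e(\Lambda+1)!)$ axes with exactly $\Lambda+1$ such points. When the rule succeeds, it deletes a point on each of these axes.

The expected number of deleted nonzero points is therefore at least $(\frac12-o(1))\,d/(e(\Lambda+1)!)$. The expected number of nonzero points is $d$. Averaging over $i$ and $x$ gives the claim. ∎

*Proof of Proposition 1.6(b).* Take the uniform distribution on $\{\pm\sqrt d\,e_j\}$, and let $G=\{\sqrt d\,e_1\}$. The adversary overwrites points outside $G$ with $\sqrt d\,e_1$ until there are at least $b$ copies of it.

When the rule succeeds, it keeps at most $\Lambda n/d\le b/4$ copies. By symmetry, conditionally on the data and on success, each copy is deleted with probability at least $3/4$.

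Let $W$ be the number of inliers in $G$. It is binomial with mean $n/(2d)\ge1$, so $\mathbb EW^2\le2(\mathbb EW)^2$. By Cauchy–Schwarz, the event that the rule fails accounts for at most $\sqrt{0.2}\,\mathbb EW$ of its mean. The expected number of deleted inliers in $G$ is thus at least $\frac34(1-\sqrt{0.2})\,\mathbb EW\ge0.4\,\mathbb EW$. ∎

## 6 Conclusions and Open Problems

The deletions needed for stability can be distributed so that no point of moderate norm bears much risk, and each outlier costs only a constant number of further points. This is compatible with the optimal rate and with polynomial running time.

Three questions remain. First, our filter loses a constant factor in the covariance, so it does not give the improved dependence on $\epsilon$ that is available under identity covariance and higher moments. Can that rate be combined with pointwise guarantees? Second, does Theorem 1.5 hold when all $\xi_i=1$? This would give a deterministic filter. Third, can $u^2$ be replaced by $u$ in Proposition 1.4?

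## Appendix A: Tools from Concentration and Truncation

### A.1 Concentration Results

**Fact A.1** ([BLM13, Theorems 6.6 and 12.5]).

*(a) Let $f$ be a bounded function of independent variables, and let $f_i$ be any bounded function of all but the $i$-th. With $\psi(s)=e^s-s-1$, for every $\theta\in\mathbb R$,*
$$\theta\,\mathbb E[fe^{\theta f}]-\mathbb Ee^{\theta f}\log\mathbb Ee^{\theta f}\le\sum_i\mathbb E\big[e^{\theta f}\psi(-\theta(f-f_i))\big].$$

*(b) Let $z_1,\dots,z_N$ be i.i.d., and let $\mathcal F$ be a separable class of functions with $|F|\le B$ and $\operatorname{Var}F(z_1)\le\nu$. With probability at least $1-e^{-k}$, the supremum $Z=\sup_{F\in\mathcal F}\sum_i(F(z_i)-\mathbb EF(z_i))$ is at most $O(\mathbb EZ+\sqrt{N\nu k}+Bk)$.*

**Lemma A.2.** *Let $x_1,\dots,x_N,\xi_1,\dots,\xi_N$ be independent, with each $\xi_i$ uniform on $[0,1]$. Let $f(x,\xi)$ be bounded and Lipschitz in $\xi$, and suppose that it does not depend on $x_i$ when $\xi_i=0$. Suppose also that $|\partial_if|\le a$ and $\sum_i(\partial_if)^2\le V$ almost everywhere. Then, for $0\le\theta\le1/a$,*
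$$\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{2V\theta^2}.$$

*Proof.* We apply Fact A.1(a) to the pairs $(x_i,\xi_i)$, taking $f_i$ to be the value of $f$ at $\xi_i=0$. Since $|\theta(f-f_i)|\le1$,
$$\psi(-\theta(f-f_i))\le(e-2)\theta^2(f-f_i)^2\le(e-2)\theta^2\,\mathbb E_i(\partial_if)^2 .$$
As $\xi_i$ varies, $e^{\theta f}$ changes by a factor of at most $e$. Hence
$$e^{\theta f}\,\mathbb E_i(\partial_if)^2\le e\,\mathbb E_i[e^{\theta f}(\partial_if)^2].$$
Because $e(e-2)\le2$, the right side of Fact A.1(a) is at most $2V\theta^2\,\mathbb Ee^{\theta f}$. This says that the derivative of $\theta^{-1}\log\mathbb Ee^{\theta f}$ is at most $2V$. The limit of this function at $0$ is $\mathbb Ef$, so integrating gives the claim. ∎

### A.2 Properties under Truncation

**Lemma A.3.** *Let $z_1,\dots,z_N$, with $N\le n$, be i.i.d. with mean $0$ and covariance $\Sigma$. For $k\ge1$, let $t_k$ be as in (7), let $L=\sqrt{t_k/k}$, and let $h$ clip its argument to $[-L,L]$. With probability at least $1-2e^{-k}$, all unit vectors $w$ and all $\Gamma\succeq0$ satisfy:*

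*(a) $|\sum_ih(\langle z_i,w\rangle)|=O(\sqrt{kt_k})$.*

*(b) $\sum_ih(\langle z_i,w\rangle)^2=O(t_k)$.*

*(c) $\sum_i\min(1,z_i^T\Gamma z_i)=O(k+t_k\operatorname{tr}(\Gamma))$.*

*Proof.* For a $1$-Lipschitz function $F$ with $F(0)=0$, symmetrization and contraction [BLM13, Chapter 11] give
$$\mathbb E\sup_{\|w\|=1}\sum_i\big(F(\langle z_i,w\rangle)-\mathbb EF(\langle z_i,w\rangle)\big)\le2\sqrt{n\operatorname{tr}(\Sigma)}\le2\sqrt{kt_k}.$$

For (a), apply Fact A.1(b) with $B=L$ and $\nu=\|\Sigma\|$. Each of its three terms is $O(\sqrt{kt_k})$. Since $|h(s)-s|\le s^2/L$, the means contribute at most $n\|\Sigma\|/L\le\sqrt{kt_k}$. The bound is two-sided because $h$ is odd.

For (b), note that $h^2$ is $2L$-Lipschitz, and apply Fact A.1(b) with $B=L^2$ and $\nu=L^2\|\Sigma\|$. Each term is $O(t_k)$, and the means contribute at most $n\|\Sigma\|\le t_k$.

Part (c) follows from (b). For $\rho\ge0$, we have $\min(1,\rho^2s^2)\le(\rho^2+L^{-2})h(s)^2$. Thus every $y\in\mathbb R^d$ satisfies
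$$\sum_i\min(1,\langle z_i,y\rangle^2)=O(t_k\|y\|^2+k).$$
Now average over $y\sim\mathcal N(0,\Gamma)$. The right side becomes $O(t_k\operatorname{tr}(\Gamma)+k)$. The $i$-th term on the left becomes at least $0.3\min(1,z_i^T\Gamma z_i)$, since a standard Gaussian exceeds $1$ in absolute value with probability greater than $0.3$. ∎
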